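\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}

\title{The Number of Strategies Needed for Remote Non-Interchangeability in Cellular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Protzman constructed one-dimensional cellular games whose pure Nash equilibria are interchangeable at every positive distance except a prescribed distance $n$. For $n\ge 3$, their game has $(n+1)^{2n-2}$ strategies. This paper shows that, for all large $n$, the least possible number of strategies lies between $\lceil n^{1/4}\rceil$ and $\lceil n^{1/4}\rceil+8$. If $n$ only has to be the first distance at which interchangeability fails, then the least number is $(1+o(1))\ln n/\sqrt{2\ln\ln n}$. The main technical result concerns mixing games, in which sufficiently separated half-lines of players are interchangeable. For these games both questions have the answer $\Theta(\sqrt{n/\log n})$.
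\end{abstract}

\section{Introduction}

\paragraph{Cellular Games.}

A cellular game, as defined by Harjes and Naumov~\cite{hn13}, has one player at each integer. The players share a set of strategies and a pay-off function $u(x,y,z)$, where $y$ is the player's own strategy and $x$ and $z$ are the strategies of her left and right neighbors. In this paper all strategy sets are finite and all equilibria are pure.

As an example, let the strategies be the elements of $\mathbb Z_7$, and pay a player when $x+y=z$. She can always earn this payment. Hence the equilibria are the sequences that satisfy the Fibonacci recurrence modulo $7$.

\paragraph{Interchangeability.}

Players $a$ and $b$ are interchangeable, written $a\parallel b$, if every equilibrium strategy of $a$ occurs in some equilibrium together with every equilibrium strategy of $b$. In the example, $0\parallel d$ holds exactly when $7$ does not divide the $d$-th Fibonacci number, that is, when $8$ does not divide $d$. Thus the example refutes the statement
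\begin{equation}\label{hyp}
0\parallel 1\;\wedge\; 0\parallel 2\;\wedge\dots\wedge\; 0\parallel (n-1)\;\to\; 0\parallel n
\end{equation}
for $n=8$. Naumov and Protzman~\cite{np14} refuted it for every $n$. They built a game $G_n$ in which $n$ is the {\em only} positive distance at which interchangeability fails, and used products of these games to prove a completeness theorem for the relation $\parallel$.

\paragraph{Number of Strategies.}

For $n\ge 3$, game $G_n$ has $(n+1)^{2n-2}$ strategies. In particular, the game for the motivating case $n=1000$ of~\cite{np14} has $1001^{1998}$ strategies. We know of no smaller construction in the literature, and of no lower bound. This leaves open whether the phenomenon needs enormous strategy sets.

We show that it does not. Forty-two strategies suffice for $n=1000$, and in general the optimal number is $n^{1/4}+O(1)$. We also find the optimal number, asymptotically, for games that merely refute statement~(\ref{hyp}).

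\paragraph{Mixing Games.}

The games that attain these two bounds have irreversible features: once certain pairs of adjacent strategies occur in an equilibrium, certain others can never occur further to the right. A more demanding question is how cheaply the phenomenon can be produced when {\em all} dependence between players has bounded range. We call a game {\em mixing} if, for some $N$, the coalition of players $i\le 0$ is interchangeable with the coalition of players $i\ge N$.

Two adjacent players with $k$ strategies can jointly count up to $k^2$, which suggests that a mixing game needs about $\sqrt n$ strategies. The correct order turns out to be $\sqrt{n/\log n}$, and both bounds come from additive combinatorics. The following table gives the least number of strategies in each setting as $n\to\infty$ (see Theorem~\ref{main}).

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
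 & $n$ is the only failure & $n$ is the first failure\\ \hline
all games & $n^{1/4}+O(1)$ & $(1+o(1))\ln n/\sqrt{2\ln\ln n}$\\
mixing games & $\Theta(\sqrt{n/\log n})$ & $\Theta(\sqrt{n/\log n})$
\end{tabular}
\end{center}

\paragraph{Unary Automata.}

The closest earlier work outside game theory is on nondeterministic automata over a one-letter alphabet. A folklore automaton with $O(\sqrt n)$ states rejects only the word of length $n$. It consists of two overlapping cycles of consecutive lengths and several short cycles of prime lengths. Gasarch, Metz, Xu, Shen, and Zbarsky~\cite{gmxsz20} show that the optimal number of states is $\sqrt n$ up to a polylogarithmic additive term. The use of prime cycles and Landau's function for unary automata is familiar from Chrobak~\cite{c86}.

We borrow these automata for the first row of the table, and the lower bounds in that row follow quickly from classical facts about Boolean matrices~\cite{r57,s70,w50}. The new step is the passage to games. Almost every {\em pair} of strategies has to serve as a state. At the same time, a game has to connect every two strategies at every permitted distance, whereas an automaton only connects its initial states to its final states.

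These automata are not strongly connected, and the second row needs different ideas. For the lower bound we prove that all vertices of a strongly connected graph with $m$ vertices lie on closed walks of one common length $O(m\log m)$. The classical facts give only a quadratic bound here. (The related Hall exponent of a Boolean matrix is studied by Brualdi and Liu~\cite{bl90}.) Our construction shows that the logarithm cannot be removed. The additive tools in the two proofs, maximal dissociated sets and generalized Sidon sets, are standard~\cite{tv06}.

Section~\ref{graphs} gives the definitions and translates between games and colored graphs. Section~\ref{lower} proves the lower bounds. Sections~\ref{rooms} and~\ref{frame section} develop the building blocks of the constructions. Sections~\ref{kn}, \ref{pn}, and~\ref{mn} construct the games $K_n$, $P_n$, and $M_n$ that give the upper bounds, and Section~\ref{final} assembles the main theorem. Section~\ref{conclusion} discusses what remains open.

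\section{Games and Graphs}\label{graphs}

\begin{definition}
A cellular game $G=(S,u)$ consists of a finite set $S$ of strategies and a function $u:S^3\to\mathbb R$. Strategy $y$ is a best response to $(x,z)$ if it maximizes $u(x,\cdot,z)$. The set $NE(G)$ of equilibria consists of the sequences $e\in S^{\mathbb Z}$ in which every $e_i$ is a best response to $(e_{i-1},e_{i+1})$.
\end{definition}

\begin{definition}
We write $G\vDash a\parallel b$ if for all $e',e''\in NE(G)$ some $e\in NE(G)$ satisfies $e_a=e'_a$ and $e_b=e''_b$. The failure set of $G$ is
$$D(G)=\{d\ge 1\mid G\nvDash 0\parallel d\}.$$
\end{definition}

Call a strategy {\em active} if it occurs in an equilibrium. The set $NE(G)$ is invariant under shifts. Thus $d\notin D(G)$ if and only if, for all active $x$ and $y$, some equilibrium has $e_0=x$ and $e_d=y$. Distinct players $a$ and $b$ are interchangeable if and only if $|a-b|\notin D(G)$. The games of~\cite{np14} satisfy $D(G_n)=\{n\}$, and a game refutes statement~(\ref{hyp}) exactly when $\min D(G)=n$.

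\begin{definition}
Game $G$ is mixing if there is $N\ge 1$ such that, for all $e',e''\in NE(G)$, some $e\in NE(G)$ satisfies $e_i=e'_i$ for all $i\le 0$ and $e_i=e''_i$ for all $i\ge N$.
\end{definition}

\subsection{Colored graphs}

Graphs are finite and directed, and may have loops. The length of a walk is its number of edges. The {\em period} of a strongly connected graph with at least one edge is the greatest common divisor of the lengths of its closed walks. The graph is {\em primitive} if its period is $1$.

\begin{definition}
A colored graph $\Gamma$ is a graph with a color assigned to each vertex. The type of an edge is the ordered pair formed by the colors of its tail and its head. The set $D(\Gamma)$ consists of all $d\ge1$ such that, for some colors $x$ and $y$ occurring in $\Gamma$, no walk of length $d$ leads from a vertex of color $x$ to a vertex of color $y$.
\end{definition}

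\begin{lemma}\label{game to graph}
For each game $G$ with $k$ strategies and at least one equilibrium, there is a colored graph $\Gamma_G$ with at most $k^2$ vertices and at least one edge such that $D(\Gamma_G)=D(G)$. If $G$ is mixing, then $\Gamma_G$ is strongly connected.
\end{lemma}
\begin{proof}
The vertices are the pairs $(x,y)$ that occur consecutively in some equilibrium, and $(x,y)$ has color $x$. Thus the colors are the active strategies. There is an edge from vertex $(x,y)$ to vertex $(y,z)$ if $y$ is a best response to $(x,z)$. Equilibria correspond exactly to two-way infinite walks. Every vertex lies on such a walk, so every finite walk extends to one. Hence $D(\Gamma_G)=D(G)$.

Any two vertices can be written as $(e'_{-1},e'_0)$ and $(e''_N,e''_{N+1})$ with $e',e''\in NE(G)$. If $G$ is mixing with constant $N$, then the resulting equilibrium $e$ gives a walk from the first vertex to the second.
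\end{proof}

\begin{definition}
A colored graph is local if every vertex has an incoming and an outgoing edge, and any two edges of the same type have the same tail or the same head.
\end{definition}

\begin{lemma}\label{graph to game}
If $\Gamma$ is local and $2\notin D(\Gamma)$, then there is a game $G$, whose strategies are the colors of $\Gamma$, such that $D(G)=D(\Gamma)$. If $\Gamma$ is primitive, then $G$ is mixing.
\end{lemma}
\begin{proof}
Let $u(x,y,z)=1$ if some walk of length two has colors $x,y,z$, and let $u(x,y,z)=0$ otherwise. Since $2\notin D(\Gamma)$, a player can earn $1$ whatever her neighbors do. Thus $e$ is an equilibrium if and only if every player earns $1$. In particular, the color sequence of a two-way infinite walk is an equilibrium.

Conversely, let $e$ be an equilibrium. For each $i$, choose a walk $p_i\to v_i\to q_i$ with colors $e_{i-1},e_i,e_{i+1}$. The edges $v_i\to q_i$ and $p_{i+1}\to v_{i+1}$ have the same type, so $v_i=p_{i+1}$ or $q_i=v_{i+1}$. In both cases $v_i\to v_{i+1}$ is an edge. Hence $e$ is the color sequence of a walk.

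Every finite walk extends indefinitely in both directions, so $D(G)=D(\Gamma)$. If $\Gamma$ is primitive, then for some $N$ any two vertices are joined by a walk of length $N$. The left half of any infinite walk can then be joined to the right half of any other, so $G$ is mixing.
\end{proof}

\subsection{Classical facts}

We use the following results without proof.
\begin{enumerate}
\item[(F1)] Let $X$ be the Boolean adjacency matrix of a graph with $m$ vertices. Let $\pi$ be the least common multiple of the periods of those strongly connected components that contain an edge. Then $X^{d+\pi}=X^d$ for all $d\ge m^2$ (\cite{r57,s70}; see also~\cite{kr24}). If the graph is primitive, then any two vertices are joined by walks of every length $d\ge m^2$~\cite{w50}.
\item[(F2)] The largest least common multiple of positive integers with sum at most $m$ is $\exp((1+o(1))\sqrt{m\ln m})$~\cite{l03}.
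\item[(F3)] Let $Q(x)$ be the shortest initial segment of the primes whose product is at least $x$. By the prime number theorem, as $x\to\infty$,
$$\max Q(x)\sim\ln x,\qquad |Q(x)|\sim\frac{\ln x}{\ln\ln x},\qquad \sum_{q\in Q(x)}q\sim\frac{(\ln x)^2}{2\ln\ln x}.$$
\end{enumerate}

\section{Lower Bounds}\label{lower}

\subsection{Arbitrary games}

\begin{theorem}\label{lower general}
Let $G$ be a game with $k$ strategies.
\begin{enumerate}
\item If $D(G)$ is finite and $n\in D(G)$, then $k>n^{1/4}$.
\item If $\min D(G)=n$, then $k\ge(1-o(1))\ln n/\sqrt{2\ln\ln n}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply (F1) to the graph $\Gamma_G$ of Lemma~\ref{game to graph}. For $d\ge k^4$, we get that $d\in D(G)$ if and only if $d+\pi\in D(G)$. Thus a finite failure set has no element $d\ge k^4$, which proves the first claim.

If $\min D(G)=n$, then the same periodicity gives $n<k^4+\pi$. The periods of the components have sum at most $k^2$. By (F2), $k$ tends to infinity with $n$, and $\ln n\le(1+o(1))k\sqrt{2\ln k}$. If $k\le\ln n$, then the second claim follows by replacing $\ln k$ with $\ln\ln n$. If $k>\ln n$, then it is immediate.
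\end{proof}

\subsection{Mixing games}

\begin{lemma}[common return time]\label{return}
In a strongly connected graph with $m$ vertices and at least one edge, there is an integer $d$ with $1\le d\le 4m\log_2(2m)$ such that every vertex lies on a closed walk of length exactly $d$.
\end{lemma}
\begin{proof}
Fix a vertex $r$. For each vertex $v$, choose a closed walk through $r$ and $v$ whose length $a_v$ satisfies $1\le a_v\le 2m$. Among the subsets of the set of numbers $a_v$, let $B$ be maximal with the property that distinct subsets of $B$ have distinct sums. Then $B$ is nonempty. Its subset sums lie between $0$ and $2m^2$, so $2^{|B|}\le 2m^2+1\le(2m)^2$. Therefore $d=\sum B$ satisfies $1\le d\le 4m\log_2(2m)$.

Consider any vertex $v$. It suffices to write $d$ as $a_v$ plus a sum of elements of $B$, with repetitions allowed, because the corresponding closed walks can be concatenated at $r$. This is immediate if $a_v\in B$. Otherwise, by maximality, two distinct subsets of $B\cup\{a_v\}$ have the same sum, and exactly one of them contains $a_v$. Thus $a_v+\sum B_1=\sum B_2$ for some $B_1,B_2\subseteq B$, and
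$$d=a_v+\sum B_1+\sum(B\setminus B_2).$$
\end{proof}

\begin{theorem}\label{lower mixing}
If a mixing game $G$ has $k$ strategies and $\min D(G)=n$, then $n\le 4k^2\log_2(2k^2)$. In particular, $k\ge\frac12\sqrt{n/\log_2(2n)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{game to graph}, graph $\Gamma_G$ is strongly connected. Let $d$ be given by Lemma~\ref{return}, and suppose that $d<n$. Then $n-d\notin D(G)$, so any two colors are joined by a walk of length $n-d$. Attaching a closed walk of length $d$ to its first vertex gives a walk of length $n$ between the same colors. This contradicts $n\in D(G)$.

Hence $n\le d\le 4k^2\log_2(2k^2)$. The last claim follows from this if $k^2\le n$, and is immediate otherwise.
\end{proof}

\section{Upper Bounds}

Each construction has two special colors, $\alpha$ and $\omega$. Interchangeability will fail at distance $n$ because no walk of length $n$ leads from $\alpha$ to $\omega$. Long paths and cycles will be colored economically by means of de Bruijn sequences of order two.

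\begin{lemma}\label{debruijn}
A cycle with $c^2$ vertices can be colored with $c$ colors so that its edges have distinct types.
\end{lemma}
\begin{proof}
Follow an Euler circuit of the complete directed graph, with loops, on the $c$ colors.
\end{proof}

\subsection{Rooms}\label{rooms}

The next device connects all the other pairs of colors.

\begin{definition}
A room of length $\ell\ge1$ is a colored graph with two kinds of vertices.
\begin{enumerate}
\item Each position $j\in\mathbb Z_\ell$ has one host $c_j$, with an edge $c_j\to c_{j+1}$.
\item Each position $j$ may also have guests, of pairwise distinct colors. A guest $v$ at position $j$ has edges $c_{j-1}\to v\to c_{j+1}$.
\end{enumerate}
A family of disjoint rooms is proper if all hosts have distinct colors and there are no rooms $R$ and $R'$, equal or distinct, such that $R$ has a guest colored like a host of $R'$ and $R'$ has a guest colored like a host of $R$.
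\end{definition}

\begin{lemma}\label{room types}
In a proper family of rooms, all edges have distinct types, and each of these types contains the color of a host.
\end{lemma}
\begin{proof}
Every edge has a host as an endpoint. Consider two edges of the same type. If both start at hosts, then they start at the same host. Their heads then lie in one room and have the same position and color, so the edges are equal. The same holds if both end at hosts. In the remaining case, one edge goes from a host to a guest in a room $R$, and the other goes from a guest to a host in a room $R'$. Properness excludes this.
\end{proof}

\begin{lemma}\label{room walks}
Let vertices $v$ and $w$ have positions $i$ and $j$ in a room of length $\ell$. If $d\ge2$ and $d\equiv j-i\pmod\ell$, then there is a walk of length $d$ from $v$ to $w$.
\end{lemma}
\begin{proof}
Take $v\to c_{i+1}\to\dots\to c_{i+d-1}\to w$.
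\end{proof}

\subsection{From automata to games}\label{frame section}

\begin{lemma}\label{frame}
Let $H$ be a graph with $c\ge1$ colors whose edges have distinct types and in which every vertex has an incoming and an outgoing edge. Let $I$ and $F$ be sets of its vertices, and let $L$ be the set of lengths of walks from $I$ to $F$. Then there is a game $G$ with $c+7$ strategies such that
$$D(G)=\{d\ge3\mid d-2\notin L\}.$$
\end{lemma}
\begin{proof}
Introduce new colors $\alpha$, $\omega$, and $\eta_i$ for $i\in\mathbb Z_5$. Add to $H$ five rooms $R_0,\dots,R_4$ of length one. The host $r_i$ of $R_i$ has color $\eta_i$. Room $R_i$ has guests of colors $\eta_{i+1}$ and $\eta_{i+2}$ and of every color of $H$. In addition, $R_0$ and $R_2$ each have a guest of color $\alpha$, while $R_1$ and $R_3$ each have a guest of color $\omega$. This family is proper. The set $E^-=R_1\cup R_3$ contains every color except $\alpha$, and the set $E^+=R_0\cup R_2$ contains every color except $\omega$.

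Add a vertex $s$ of color $\alpha$, a vertex $t$ of color $\omega$, and a vertex $v$ of any color of $H$. Then add edges in three steps.
\begin{enumerate}
\item Add $s\to t$ and $s\to v\to t$, as well as all edges from $s$ to $I$ and from $F$ to $t$.
\item Add $r_1\to s$ and $t\to r_0$. Add an edge from the $\omega$-guest of $R_1$ to $r_4$, and an edge from $r_4$ to the $\alpha$-guest of $R_0$.
\item For each type $(x,y)$ that is still absent, add one edge of this type. Place it inside $E^+$ if $x=\alpha$, inside $E^-$ if $y=\omega$, and from $E^-$ to $E^+$ otherwise. This is possible because type $(\alpha,\omega)$ is already present.
\end{enumerate}

The resulting graph $\Gamma$ is local. Indeed, the edges of $H$ and of the rooms have distinct types by Lemma~\ref{room types}. The types in step~1 contain $\alpha$ or $\omega$ but no host color, so they are new. Two of these edges with the same type share the tail $s$ or the head $t$. The four types $(\eta_1,\alpha)$, $(\omega,\eta_0)$, $(\omega,\eta_4)$, and $(\eta_4,\alpha)$ of step~2 are new, and so are those of step~3. Every vertex has an incoming and an outgoing edge.

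By step~3, $1\notin D(\Gamma)$. Let $d\ge2$. Colors $x$ and $y$ occur in a common room unless $\{x,y\}=\{\alpha,\omega\}$, and Lemma~\ref{room walks} then joins them by a walk of length $d$. The loop at $r_4$ gives a walk of length $d$ from $\omega$ to $\alpha$.

It remains to consider walks from $\alpha$ to $\omega$. No edge enters $E^-$ and no edge leaves $E^+$, so such a walk avoids both sets. It therefore starts at $s$, ends at $t$, and uses only edges of $H$ and of step~1. The lengths of these walks are exactly $1$, $2$, and $\ell+2$ for $\ell\in L$. Lemma~\ref{graph to game} completes the proof.
\end{proof}

\subsection{Game $K_n$}\label{kn}

\begin{theorem}\label{kn theorem}
For all sufficiently large $n$, there is a game $K_n$ with $\lceil n^{1/4}\rceil+8$ strategies such that $D(K_n)=\{n\}$.
\end{theorem}
\begin{proof}
Let $c=\lceil n^{1/4}\rceil$ and $N=c^2$, so that $n\le N^2$. By Lemma~\ref{frame}, it suffices to construct $H$, $I$, and $F$ with $c+1$ colors such that $n-2$ is the only nonnegative integer outside $L$. We color a version of the folklore automaton described in~\cite{gmxsz20}.

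Take a cycle $v_0\to\dots\to v_{N-1}\to v_0$ colored as in Lemma~\ref{debruijn}. Add a vertex $w$ of a new color $z$, with edges $v_{N-1}\to w\to v_0$. Write $n-1=tN+j$ with $0\le j,t<N$. Put $v_0$ in $I$ and $v_j$ in $F$. The walks from $v_0$ to $v_j$ have lengths
$$j+aN+b(N+1),\qquad a,b\ge0.$$
Every integer that is at least $N(N-1)$ has the form $aN+b(N+1)$, so these lengths include all $\ell\ge N^2$. They do not include $n-2$. Indeed, $aN+b(N+1)=tN-1$ would force $b\equiv-1\pmod N$, and the left side would be at least $N^2-1>tN-1$.

For each $q\in Q(N^2)$, add a separate cycle of length $2q$. Give every second vertex of these cycles color $z$. Give their remaining vertices pairwise distinct colors among the original $c$, avoiding the colors of $v_0$ and $v_{N-1}$. By (F3) there are only $O(\log^2n)$ such vertices, so this is possible for large $n$. All edges of $H$ have distinct types.

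On each new cycle, put one vertex in $I$. Put in $F$ every vertex of the cycle except the one reached from it in $n-2$ steps. Then still $n-2\notin L$. Conversely, if $\ell\ge0$ and $\ell\notin L$, then $\ell<N^2$ and every prime in $Q(N^2)$ divides $\ell-(n-2)$. The product of these primes is at least $N^2$, so $\ell=n-2$.
\end{proof}

The construction works for every $n\ge3$ if the remaining vertices of the short cycles receive new colors. For $n=1000$ we have $c=6$ and $Q(N^2)=\{2,3,5,7,11\}$. This gives $6+1+28+7=42$ strategies.

\subsection{Game $P_n$}\label{pn}

\begin{theorem}\label{pn theorem}
For $n\ge3$, there is a game $P_n$ with $\min D(P_n)=n$ that has at most $(1+o(1))\ln n/\sqrt{2\ln\ln n}$ strategies as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $Q=Q(n)$, and let $c$ be the least positive integer with $c^2\ge\sum_{q\in Q}q$. From the cycle of Lemma~\ref{debruijn}, cut out disjoint paths with $q-1$ vertices, one for each $q\in Q$. Close each path into a cycle of length $q$ through a new vertex with a new color of its own. The resulting graph $H$ has at most $c+|Q|$ colors, and its edges have distinct types.

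On each cycle, put one vertex in $I$, and put in $F$ every vertex except the one reached from it in $n-2$ steps. Then $\ell\notin L$ if and only if $\ell\equiv n-2$ modulo the product of $Q$. This product is at least $n$, so the least such $\ell\ge0$ is $n-2$. Lemma~\ref{frame} gives a game $P_n$ with $\min D(P_n)=n$ and at most $c+|Q|+7$ strategies. The estimate follows from (F3).
\end{proof}

\subsection{Game $M_n$}\label{mn}

The graph of the mixing game consists of many small rooms joined by one long corridor. A walk of length $n$ can cross the corridor at most $h$ times, where $h$ is of order $\log n$. The required walks of moderate length will be found inside single rooms. The difficulty is to prevent pieces of these walks in different rooms from combining into a walk of length $n$ from $\alpha$ to $\omega$. We do so by controlling lengths modulo a suitable number $g$.

\subsubsection{An additive lemma}

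\begin{lemma}\label{additive}
For each $h\ge1$, there are an integer $g$ with $2\le g\le(4h+6)16^{h+1}$ and sets $A,Z,W\subseteq\mathbb Z_g$ such that
\begin{enumerate}
\item every element of $A$ is invertible modulo $g$,
\item $Z-Z=W-W=\mathbb Z_g$,
\item $A+W-Z=\mathbb Z_g$,
\item $z+a_1+\dots+a_j\notin W$ whenever $z\in Z$, $0\le j\le h$, and $a_1,\dots,a_j\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a prime $p$ with $16^{h+1}<p<2\cdot16^{h+1}$. Choose $b_1,\dots,b_{h+2}\in\mathbb Z_p$ independently and uniformly at random. The number of multisets of at most $h+1$ indices from $\{1,\dots,h+2\}$, including the empty one, is
$$\binom{2h+3}{h+1}\le4^{h+1}.$$
Two distinct multisets give the same sum of the elements $b_i$ with probability $1/p$, and there are fewer than $p$ pairs of them. Hence we can fix the $b_i$ so that all these sums are distinct. In particular, every $b_i$ is nonzero.

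Let $\Sigma$ be the set of sums given by multisets of at most $h$ indices. Then $|\Sigma|<p/2$. Moreover,
\begin{equation}\label{escape}
\mbox{for each $y\in\mathbb Z_p$ there is $i$ such that $y-b_i\notin\Sigma$.}
\end{equation}
Otherwise, for every $i$, element $y$ would be the sum given by a multiset of at most $h+1$ indices that contains $i$. All these multisets would be equal. One multiset of size at most $h+1$ would then contain all $h+2$ indices, which is impossible.

Let $r=2h+3$ and $g=pr$. Since $r<p$, we can identify $\mathbb Z_g$ with $\mathbb Z_p\times\mathbb Z_r$. Define
\begin{align*}
A&=\{(b_i,1)\mid 1\le i\le h+2\},\\
Z&=(\{0\}\times\mathbb Z_r)\cup(\mathbb Z_p\times\{0\}),\\
W&=(\mathbb Z_p\setminus\Sigma)\times\{h+1,\dots,2h+2\}.
\end{align*}

Item~1 holds because $b_i\ne0$. For item~2, note that $(y_1,y_2)=(y_1,0)-(0,-y_2)$. Also, each factor of $W$ contains more than half of its group, and therefore meets each of its own translates.

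For item~3, consider any $(y_1,y_2)$ and use~(\ref{escape}) to choose $i$ with $y_1-b_i\notin\Sigma$. Then
$$(y_1,y_2)=(b_i,1)+(y_1-b_i,\,h+1)-(0,\,h+2-y_2).$$

For item~4, if the first coordinate of $z$ is zero, then the first coordinate of the sum lies in $\Sigma$. If the second coordinate of $z$ is zero, then the second coordinate of the sum is $j\le h$. In both cases the sum is outside $W$.
\end{proof}

\subsubsection{Rooms and the corridor}

Let $n$ be large. Put $h=\lfloor(\log_2n)/25\rfloor$ and $Q=Q(2n^2)$, and take $g,A,Z,W$ from Lemma~\ref{additive}. Since $16^h\le n^{4/25}$, we have $g\le n^{1/5}$ for large $n$.

The length of every room will be a multiple of $g$. The {\em phase} of a vertex in a room is its position modulo $g$. Each room $R$ is assigned an element $a(R)\in A$. Its {\em entrance} is the host at position $0$, and its {\em exit} is a chosen host of phase $a(R)$. All rooms will obey the following rule:
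\begin{equation}\label{rule}
\begin{array}{l}
\mbox{every guest of color $\alpha$ in $R$ has its phase in $a(R)-Z$,}\\
\mbox{every guest of color $\omega$ in $R$ has its phase in $n-W$.}
\end{array}
\end{equation}

An {\em $(\ell,d)$-room} is a room of length $\ell$ that obeys rule~(\ref{rule}) and has exactly one $\alpha$-guest and one $\omega$-guest, the latter $d$ positions after the former. It exists for every positive multiple $\ell$ of $g$ and every $d\in\mathbb Z_\ell$. Indeed, by item~3 of Lemma~\ref{additive}, we can write $n-d=a+w-z$ in $\mathbb Z_g$ with $a\in A$, $w\in W$, and $z\in Z$. Let $a(R)=a$ and place the $\alpha$-guest at phase $a-z$. The $\omega$-guest then has phase $a-z+d=n-w$.

Take the following rooms, giving every host a new color of its own.
\begin{enumerate}
\item One $(gq,d)$-room for each $q\in Q$ and each residue $d\not\equiv n\pmod{gq}$.
\item One room of length $g$ with an $\alpha$-guest at every phase in $a(R)-Z$, and one room of length $g$ with an $\omega$-guest at every phase in $n-W$. In these two rooms $a(R)\in A$ is arbitrary.
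\item Three $(g,n+1)$-rooms $T_i$, where $i\in\mathbb Z_3$. We call them {\em halls}.
\end{enumerate}

Let $\lambda$ be the least multiple of $g$ such that $\lambda\ge n/h$. The {\em corridor} is a path with $\lambda-1$ vertices. By Lemma~\ref{debruijn}, it can be colored with at most $\lceil\sqrt\lambda\,\rceil$ new colors so that its edges have distinct types. Add an edge from every exit to its first vertex, and from its last vertex to every entrance. A crossing from an exit to an entrance takes exactly $\lambda$ steps.

Call the colors other than $\alpha$ and $\omega$ {\em ordinary}. At every position of hall $T_i$, add a guest of every ordinary color except the host colors of $T_i$ and $T_{i-1}$. The family of rooms is proper. Indeed, only halls have guests with host colors, and the only hall whose host colors appear on guests of $T_i$ is $T_{i+1}$.

\begin{lemma}\label{cover}
Let $x$ and $y$ be colors, let $1\le d<n^2$, and suppose that $(x,y,d)\ne(\alpha,\omega,n)$. Then some room has a vertex of color $x$ and, $d$ positions later, a vertex of color $y$.
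\end{lemma}
\begin{proof}
{\em Case I:} at least one of the two colors is ordinary. It suffices to find a hall in which one of them occurs at every position and the other occurs somewhere. Every color occurs in some hall, and an ordinary color that is not a host color of a hall occurs at every position of every hall. This settles the case in which $x$ or $y$ is such a color. Otherwise, for some $i$, one of them is a host color of $T_{i+1}$, and the other is $\alpha$, $\omega$, or a host color of $T_i$ or $T_{i+1}$. Then hall $T_i$ works.

\noindent{\em Case II:} $x=y=\alpha$ or $x=y=\omega$. Use the rooms of the second kind and item~2 of Lemma~\ref{additive}.

\noindent{\em Case III:} $(x,y)=(\alpha,\omega)$. Since $0<|d-n|<2n^2$, some $q\in Q$ does not divide $d-n$. Use the $(gq,d)$-room.

\noindent{\em Case IV:} $(x,y)=(\omega,\alpha)$. Since $0<d+n<2n^2$, some $q\in Q$ does not divide $d+n$. Use the $(gq,-d)$-room.
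\end{proof}

Finally, for each type that is still absent, add one edge of this type from a vertex of some room to a vertex at the next position of the same room. This is possible by Lemma~\ref{cover} with $d=1$. Denote the resulting graph by $\Delta_n$. Every edge inside a room still advances the position by one.

\subsubsection{Properties of graph $\Delta_n$}

\begin{lemma}\label{size}
Graph $\Delta_n$ has at most $(5+o(1))\sqrt{n/\log_2n}$ colors and $O(n/\log n)$ vertices.
\end{lemma}
\begin{proof}
We have $\lambda=(25+o(1))n/\log_2n$. By (F3), the number of hosts is at most
$$5g+\sum_{q\in Q}(gq)^2=O(n^{2/5}\log^3n).$$
The colors are those of the corridor, those of the hosts, $\alpha$, and $\omega$. This gives the first bound. The halls have $O(g\sqrt n)=O(n^{7/10})$ guests, and the other rooms have at most two guests per host. Hence there are $(1+o(1))\lambda$ vertices.
\end{proof}

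\begin{lemma}\label{local primitive}
Graph $\Delta_n$ is local and primitive.
\end{lemma}
\begin{proof}
Each room is strongly connected and is joined to both ends of the corridor, so $\Delta_n$ is strongly connected. The hosts of a hall form a cycle of length $g$. A walk from the entrance of a room $R$ to its exit, and back through the corridor, has length $a(R)$ modulo $g$. By item~1 of Lemma~\ref{additive}, this length is coprime to $g$. Thus $\Delta_n$ is primitive.

By Lemma~\ref{room types}, the original edges of the rooms and the edges of the corridor have distinct types. An edge from an exit to the corridor has type $(x,y)$, where $x$ is a host color and $y$ is not. Every edge of this type starts at the unique host of color $x$. Symmetrically, an edge from the corridor to an entrance shares its head with every edge of its type. Each edge added in the final step is the only one of its type. Thus $\Delta_n$ is local.
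\end{proof}

\begin{lemma}\label{no walk}
Graph $\Delta_n$ has no walk of length $n$ from color $\alpha$ to color $\omega$.
\end{lemma}
\begin{proof}
Suppose that there is such a walk. Both of its ends are guests. Every room that contains both colors is an $(\ell,d)$-room with $d\not\equiv n\pmod\ell$, so the walk cannot stay in one room.

Hence the walk crosses the corridor $j+1$ times, where $1\le j+1\le n/\lambda\le h$. Let $R_0,\dots,R_{j+1}$ be the rooms that it visits, in order and with repetitions. By rule~(\ref{rule}), it starts at phase $a(R_0)-z$ and ends at phase $n-w$ for some $z\in Z$ and $w\in W$.

We compute its length modulo $g$. The part up to the exit of $R_0$ contributes $z$. Each crossing contributes $0$. For $1\le i\le j$, the passage from the entrance to the exit of $R_i$ contributes $a(R_i)$. The last part contributes $n-w$. Thus, in $\mathbb Z_g$,
$$n=z+a(R_1)+\dots+a(R_j)+(n-w).$$
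Therefore $z+a(R_1)+\dots+a(R_j)=w\in W$, contrary to item~4 of Lemma~\ref{additive}.
\end{proof}

\subsubsection{Main property of game $M_n$}

\begin{theorem}\label{mn theorem}
For all sufficiently large $n$, there is a mixing game $M_n$ with at most $(5+o(1))\sqrt{n/\log_2n}$ strategies such that $D(M_n)=\{n\}$.
\end{theorem}
\begin{proof}
Every type occurs in $\Delta_n$, so $1\notin D(\Delta_n)$. By Lemmas~\ref{cover} and~\ref{room walks}, no $d\ne n$ with $2\le d<n^2$ belongs to $D(\Delta_n)$. By Lemmas~\ref{size} and~\ref{local primitive}, the graph is primitive and, for large $n$, has at most $n$ vertices. Hence, by (F1), no $d\ge n^2$ belongs to $D(\Delta_n)$. Together with Lemma~\ref{no walk}, this gives $D(\Delta_n)=\{n\}$.

The graph is local, so Lemma~\ref{graph to game} turns it into a mixing game $M_n$ with the same failure set. Lemma~\ref{size} bounds the number of strategies.
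\end{proof}

The same graph shows that Lemma~\ref{return} is optimal up to a constant factor. It has $O(n/\log n)$ vertices, and the argument of Theorem~\ref{lower mixing} shows that every common return time in it is at least $n$.

\subsection{Optimality: final steps}\label{final}

\begin{definition}
Let $s(n)$ be the least number of strategies in a game $G$ with $D(G)=\{n\}$. Let $f(n)$ be the least number of strategies in a game $G$ with $\min D(G)=n$. Let $s_{\rm mix}(n)$ and $f_{\rm mix}(n)$ be the corresponding minima over mixing games.
\end{definition}

\begin{theorem}\label{main}
For all sufficiently large $n$,
$$\lceil n^{1/4}\rceil\le s(n)\le\lceil n^{1/4}\rceil+8.$$
As $n\to\infty$,
$$f(n)=(1+o(1))\frac{\ln n}{\sqrt{2\ln\ln n}}$$
and
$$\left(\tfrac12-o(1)\right)\sqrt{\frac{n}{\log_2n}}\le f_{\rm mix}(n)\le s_{\rm mix}(n)\le(5+o(1))\sqrt{\frac{n}{\log_2n}}.$$
\end{theorem}
\begin{proof}
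The lower bounds are Theorems~\ref{lower general} and~\ref{lower mixing}. The upper bounds are Theorems~\ref{kn theorem}, \ref{pn theorem}, and~\ref{mn theorem}. The inequality $f_{\rm mix}(n)\le s_{\rm mix}(n)$ holds by definition.
\end{proof}

\section{Conclusion}\label{conclusion}

We have determined, to within an additive constant, how many strategies are needed to make interchangeability fail at exactly one given distance. We have also found the asymptotic cost of a first failure at that distance, and the order of both quantities for mixing games.

The games above have ties between best responses. This is unavoidable when $D(G)=\{n\}$ and $n\ge2$. Suppose that such a game has unique best responses and $k$ active strategies, where necessarily $k\ge2$. Since $1\notin D(G)$, graph $\Gamma_G$ has $k^2$ vertices. It has at most $k^2$ edges, because an edge $(x,y)\to(y,z)$ is determined by $x$ and $z$. Every vertex has an incoming and an outgoing edge, so the graph is a disjoint union of cycles. All equilibria then have a common period, and every positive multiple of it belongs to $D(G)$, a contradiction.

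The exact value of $s(n)$ remains open. So does the question whether $s_{\rm mix}(n)/\sqrt{n/\log_2n}$ converges; any limit must lie between $1/2$ and $5$.

\end{document}
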